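# A Short Proof of the Ivanov–Zlateva Existence Theorem

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that a variational problem with quadratic kinetic term and a closed, convex, non-negative potential vanishing at the origin becomes solvable after an arbitrarily small renorming of the Banach space, provided the potential is finite at the initial point. The proof rests on the parallelogram law and Cantor's intersection theorem. It also shows that the solution is unique and that all minimising sequences converge to it.

*Keywords:* Existence of solutions, variational problem, renorming, strong minimum

*2020 Mathematics Subject Classification:* Primary 46N10; Secondary 46B03, 49J27, 49K40

## 1. Introduction

Our aim is a short proof of the following statement.

**Theorem 1.1.** *Suppose that $(X,\|\cdot\|)$ is a Banach space, $f:X\to[0,\infty]$ is a closed convex function with $f(0)=0$, and $a\in\operatorname{dom}f$. Given $\varepsilon>0$, one can find a norm $|\cdot|$ on $X$ with*

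$$\|\cdot\|\le|\cdot|\le(1+\varepsilon)\|\cdot\|$$

*for which the problem*

$$(V_{|\cdot|})\quad\begin{cases}\displaystyle\int_0^\infty\big(|v(t)|^2+f(u(t))\big)\,dt\to\min\\[2mm] \displaystyle u(t)=a+\int_0^t v(s)\,ds,\qquad v\in L^2([0,\infty),X)\end{cases}\tag{1}$$

*has exactly one solution. Every minimising sequence converges to this solution in the norm of $L^2([0,\infty),X)$.*

This contains the theorem of Ivanov and Zlateva [6, Theorem 1.1], which asserts existence when, in addition, $a\ne0$ and $f\ge k\|\cdot\|$ for some $k>0$.

The proof in [6] applies the Baire Category Theorem to a cone of perturbations and finds the solution by weak compactness, through De Blasi's measure of weak non-compactness [3]. It also needs a formula for the distance to $L^2([0,\infty),E)$ when $\dim E<\infty$, and the graphical density of stepwise functions, which is derived from a trapezoid rule for the Lebesgue integral.

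Topalova and Zlateva [8] simplified the abstract part of this scheme. Building on their work, Belcheva and Zlateva [1] proved existence on $[0,1]$ for non-convex potentials. They avoid graphical density, but keep the category argument, weak compactness, a measure of non-compactness and the distance formula.

None of these tools is used here. We choose perturbations that make a sublevel set small in *diameter* (Lemma 3.1), so that completeness alone produces the solution. Convexity is essential to this step, and we do not recover the non-convex result of [1].

## 2. Preliminaries

### 2.1. Notation

Let $Y=L^2([0,\infty),X)$, with norm $\|v\|_2=(\int_0^\infty\|v(t)\|^2\,dt)^{1/2}$. This is a Banach space in which the stepwise functions are dense, see [5]. A stepwise function has finitely many values and bounded support.

For a continuous seminorm $p$ on $X$ put

$$I_p(v)=\int_0^\infty p^2(v(t))\,dt,\qquad v\in Y.$$

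Being the square of a continuous seminorm on $Y$, the function $I_p$ is convex and continuous.

A function $G$ with values in $[0,\infty]$ is *proper* if $\operatorname{dom}G=\{G<\infty\}$ is non-empty, and *closed* if all its sublevel sets $\{G\le c\}$ are closed. It has a *strong minimum* at $\bar v$ if $G(\bar v)=\inf G$ and every minimising sequence converges to $\bar v$ in norm. In that case $\bar v$ is the only minimiser.

### 2.2. A seminorm attached to a finite-dimensional subspace

The infimal convolution below is borrowed from renorming theory, where it appears in Godefroy's transfer method for locally uniformly rotund norms, see [4, Chapter II]. The estimate is a quantitative form of the convexity argument used in that method.

**Lemma 2.1.** *Let $E\subset X$ be a finite-dimensional subspace, let $h$ be a Euclidean norm on $E$ with $h\ge\|\cdot\|$, and let $\eta>0$. Then*

$$p^2(x)=\min_{e\in E}\big(\|x-e\|^2+\eta h^2(e)\big)\tag{2}$$

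*defines a seminorm $p\le\|\cdot\|$ on $X$, and for all $x_1,x_2\in X$*

$$\|x_1-x_2\|\le p(x_1)+p(x_2)+2\sqrt{D(x_1,x_2)/\eta},\tag{3}$$

*where*

$$D(x_1,x_2)=\frac{p^2(x_1)+p^2(x_2)}2-p^2\Big(\frac{x_1+x_2}2\Big).$$

**Proof.** Give $X\times E$ the norm $(\|x\|^2+\eta h^2(e))^{1/2}$. Then $p(x)$ is the distance from $(x,0)$ to the finite-dimensional subspace $\{(e,e):e\in E\}$. Hence the minimum is attained and $p$ is a seminorm. The choice $e=0$ gives $p\le\|\cdot\|$.

Let $e_i$ realise the minimum for $x_i$, and use $e=(e_1+e_2)/2$ in (2) for $x=(x_1+x_2)/2$. By the convexity of $\|\cdot\|^2$ and the parallelogram law,

$$D(x_1,x_2)\ge\eta\left(\frac{h^2(e_1)+h^2(e_2)}2-h^2\Big(\frac{e_1+e_2}2\Big)\right)=\frac\eta4h^2(e_1-e_2)\ge\frac\eta4\|e_1-e_2\|^2 .$$

Since $\|x_i-e_i\|\le p(x_i)$, the triangle inequality yields (3). □

## 3. Variational principle

We add up a series of perturbations along nested sets, as in the variational principle of Borwein and Preiss [2], see also [7]. The idea of building each perturbation on the span of the values of a stepwise function comes from [6]. As in [1], that function only has to be close in norm to an almost minimiser.

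**Lemma 3.1.** *Let $G:Y\to[0,\infty]$ be convex, let $\inf G<c<\infty$ and let $\alpha>0$. There are a seminorm $p\le\|\cdot\|$ on $X$ and a number $c'$ such that $H=G+\alpha I_p$ satisfies*

$$\inf H<c'<c\qquad\text{and}\qquad\operatorname{diam}\{H\le c'\}\le4\alpha .$$

**Proof.** Decreasing $c$ if necessary, we may suppose that $c\le\inf G+\alpha^3$. Choose $w\in Y$ with $G(w)<c$, and then a stepwise $z$ with $G(w)+\alpha\|w-z\|_2^2<c$. Let $E$ be the span of the values of $z$, and let $h\ge\|\cdot\|$ be a Euclidean norm on $E$. Take $\eta>0$ so small that

$$G(w)+\alpha\int_0^\infty\big(\|w(t)-z(t)\|^2+\eta h^2(z(t))\big)\,dt<c,$$

and define $p$ by (2). Using $e=z(t)$ for $x=w(t)$, we see that $H(w)<c$. So we can fix $c'\in(\inf H,c)$ with $c'\le\inf H+\eta\alpha^3$.

Let $v_1,v_2\in\{H\le c'\}$. Then

$$\alpha I_p(v_i)=H(v_i)-G(v_i)\le c-\inf G\le\alpha^3,\qquad i=1,2,$$

and, because $G$ is convex,

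$$\alpha\int_0^\infty D(v_1(t),v_2(t))\,dt\le\frac{H(v_1)+H(v_2)}2-H\Big(\frac{v_1+v_2}2\Big)\le c'-\inf H\le\eta\alpha^3 .$$

Put $x_i=v_i(t)$ in (3). By the last two estimates, the three terms on the right have norms at most $\alpha$, $\alpha$ and $2\alpha$ in $L^2[0,\infty)$. Therefore $\|v_1-v_2\|_2\le4\alpha$. □

**Theorem 3.2.** *Let $F:Y\to[0,\infty]$ be proper, closed and convex, and let $\varepsilon>0$. There is a seminorm $q$ on $X$ such that $q^2\le\varepsilon\|\cdot\|^2$ and $F+I_q$ has a strong minimum.*

**Proof.** Put $\alpha_n=2^{-n}\varepsilon$ and $F_0=F$, and fix a real $c_0>\inf F$. Repeated use of Lemma 3.1 gives seminorms $p_n\le\|\cdot\|$ and numbers $c_n$, $n\ge1$, such that

$$F_n=F_{n-1}+\alpha_nI_{p_n},\qquad\inf F_n<c_n<c_{n-1},$$

and $C_n=\{F_n\le c_n\}$ has diameter at most $4\alpha_n$. The sets $C_n$ are non-empty and closed. They are nested, because $F_n$ increases and $c_n$ decreases. By Cantor's intersection theorem, $\bigcap_nC_n=\{\bar v\}$ for some $\bar v\in Y$.

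The formula $q^2=\sum_{n\ge1}\alpha_np_n^2$ defines a seminorm with $q^2\le\varepsilon\|\cdot\|^2$. By monotone convergence, $F_n$ increases pointwise to $\Phi=F+I_q$. Hence, for every $n$,

$$\Phi(\bar v)\le\lim_{m\to\infty}c_m<c_n\qquad\text{and}\qquad\{\Phi\le c_n\}\subset C_n .$$

Thus any $v$ with $\Phi(v)\le\Phi(\bar v)$ belongs to all $C_n$ and equals $\bar v$, so $\bar v$ minimises $\Phi$. Likewise, a minimising sequence eventually stays in each $C_n$, so it converges to $\bar v$. □

## 4. Existence and uniqueness of the solution to (1)

**Proof of Theorem 1.1.** For $v\in Y$ put

$$u_v(t)=a+\int_0^tv(s)\,ds,\qquad F(v)=\|v\|_2^2+\int_0^\infty f(u_v(t))\,dt .$$

The curve $u_v$ is continuous, so $f\circ u_v$ is lower semicontinuous and $F:Y\to[0,\infty]$ is well defined. We check, as in [6], that $F$ is convex, closed and proper.

For fixed $t$ the map $v\mapsto u_v(t)$ is affine, and it is continuous because $\|u_v(t)-u_w(t)\|\le\sqrt t\,\|v-w\|_2$. So $v\mapsto f(u_v(t))$ is convex, closed and non-negative. It follows that $F$ is convex and, by Fatou's Lemma, closed. For $v=-a\chi_{(0,1)}$ we have $u_v(t)=\max\{1-t,0\}\,a$. Since $f$ is convex and $f(0)=0$, this gives $F(v)\le\|a\|^2+f(a)/2<\infty$.

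Take $q$ from Theorem 3.2 and set

$$|x|=\big(\|x\|^2+q^2(x)\big)^{1/2}.$$

This is a norm, and $\|\cdot\|\le|\cdot|\le\sqrt{1+\varepsilon}\,\|\cdot\|\le(1+\varepsilon)\|\cdot\|$. The functional minimised in $(V_{|\cdot|})$ is exactly $F+I_q$, which has a strong minimum. □
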